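# Tight Approximation Bounds for Generalized Vertex Cover on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum generalized vertex cover problem of Hassin and Levin, choosing a vertex $v$ costs $c(v)$, and an edge $e$ costs $d_i(e)$ when $i$ of its ends are chosen, where $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. We show that the best approximation ratio on bipartite graphs is exactly $\frac43$, provided that vertex cover in general graphs cannot be approximated within a constant below 2. Under the same hypothesis, we find the best ratio on bipartite graphs for every set of permitted costs that allows an edge with $d_0>d_1=d_2=0$. For bipartite graphs of maximum degree $\Delta$, we give a randomized algorithm with ratio $\frac43-(\frac49-o(1))\frac{\ln\ln\Delta}{\ln\Delta}$. The constant $\frac49$ is best possible, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

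Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Vertex cover, bipartite graphs, hardness of approximation

## 1. *Introduction*

An instance of the MINIMUM GENERALIZED VERTEX COVER PROBLEM (GVC) consists of a graph $G=(V,E)$, a cost $c(v)\ge0$ for each vertex, and a triple $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$ for each edge. All costs are rational. A solution *upgrades* some vertices and leaves the others *idle*. It pays $c(v)$ for each upgraded vertex and $d_i(e)$ for each edge with $i$ upgraded ends. The least total payment is denoted OPT.

Call an edge, or its triple, *convex* if $d_0+d_2>2d_1$, and *concave* otherwise. A *covering edge* has a triple $(w,0,0)$ with $w>0$. An instance is *$\alpha$-bounded* if $d_1-d_2\le\alpha(d_0-d_2)$ on all edges. Every instance is 1-bounded.

Hassin and Levin [2006] gave 2-approximation algorithms for GVC, and showed that it is polynomial when all edges are concave. They also classified its complexity when all vertices cost $\beta$ and all edges have the triple $(1,\alpha,0)$, and proposed further study of problems as functions of their cost parameters.

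GVC contains the MINIMUM VERTEX COVER PROBLEM, so on general graphs the ratio 2 is not expected to improve. That argument says nothing about bipartite graphs, where vertex cover is polynomial. Pandey and Punnen [2018], who allow arbitrary real costs, showed that the bipartite problem is equivalent to bipartite 0–1 quadratic programming and identified solvable cases. We know of no earlier ratio below 2 for GVC on all bipartite graphs, and of no tight lower bound.

More is known about vertex cover itself. Hochbaum [1983] obtained the ratio $2-2/k$ when a $k$-coloring is given. Singh [2019] expressed the integrality gap through the fractional chromatic number. For maximum degree $\Delta$, put
$$\ell=\ell(\Delta)=\frac{\ln\ln\Delta}{\ln\Delta}.$$
Halperin [2002] obtained the ratio $2-(2-o(1))\ell$, and Austrin et al. [2011] matched it under the Unique Games Conjecture (UGC). For GVC with covering edges only, Bar-Yehuda et al. [2010] obtained $2-2/\Delta$.

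We call a ratio *VC-hard* if a polynomial algorithm with that ratio yields one for unweighted vertex cover with a constant ratio below 2. Under UGC this implies P = NP [Khot and Regev 2008], and a recent preprint [OpenAI 2026] gives the same conclusion without the conjecture. A class of instances has *threshold* $R$ if a polynomial algorithm has ratio $R$ on it and every constant ratio in $[1,R)$ is VC-hard.

1.1. OUR RESULTS. The threshold of GVC on bipartite graphs is $\frac43$. For $\alpha$-bounded bipartite instances with $\alpha\ge\frac12$, it is $\rho=4\alpha/(1+2\alpha)$.

Both values come from a formula that holds for every set of permitted costs that allows a covering edge (Theorem 7). For example, if all vertices cost $\beta>0$ and each edge has the triple $(1,0,0)$ or $(1,\alpha,0)$, then the threshold on bipartite graphs is
$$R(\alpha,\beta)=\max_{k=0,1,2,\dots}\frac{2\left(\beta+\min\{\beta,k\alpha\}\right)}{2\beta+k}.\tag{1}$$
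We also find the threshold when the graph comes with a homomorphism to a fixed pattern of convex and concave edges (Theorem 9).

For $\alpha>\frac12$ and maximum degree $\Delta$, we improve the ratio $\rho$ to $\rho-(\rho(\rho-1)-o(1))\ell$ by a randomized algorithm. The coefficient of $\ell$ is optimal under UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 15). With $\rho=2$, the same algorithm extends Halperin's ratio to GVC on arbitrary graphs. Section 4 answers the question of Hassin and Levin about the maximization version.

Our lower bounds turn integrality gaps into hardness. Kumar et al. [2011] did this under UGC for monotone problems with hard constraints and a linear objective. Edge costs fall outside their framework. A concave edge can be encoded by an extra vertex of degree two, but their reduction does not preserve that degree. Our reduction is an elementary graph product that keeps concave edges inside copies of the gap instance and runs covering edges between the copies. Its smallest case ties two copies of each vertex together through the objective. This idea appears in the treatment of bipartite vertex cover with a submodular objective in Hochbaum [2010].

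## 2. *The Approximation Thresholds*

2.1. A RELAXATION. We identify a solution with its set $I$ of idle vertices. Let $N$ and $P$ be the sets of convex and concave edges, and put $w_e=|d_0(e)-2d_1(e)+d_2(e)|$. The cost of an edge is
$$\begin{aligned}&d_2+(d_1-d_2)|e\cap I|+w_e\,[e\subseteq I]&&\text{if }e\in N,\\&d_2+(d_0-d_1)|e\cap I|+w_e\,[e\cap I\ne\emptyset]&&\text{if }e\in P.\end{aligned}$$
Collecting the middle terms into vertex weights $a(v)\ge0$, we write the cost of $I$ as
$$f(I)=g(I)+\sum_{e\in N,\ e\subseteq I}w_e,\qquad g(I)=d_2(E)+c(V\setminus I)+a(I)+\sum_{e\in P,\ e\cap I\neq\emptyset}w_e .$$
For $y\in[0,1]^V$, let $\mathrm{LP}(y)=\hat g(y)+\nu(y)$, where
$$\begin{aligned}\hat g(y)&=d_2(E)+\sum_v\big(c(v)(1-y_v)+a(v)y_v\big)+\sum_{uv\in P}w_{uv}\max\{y_u,y_v\},\\ \nu(y)&=\sum_{uv\in N}w_{uv}\max\{0,y_u+y_v-1\}.\end{aligned}$$
Minimizing $\mathrm{LP}(y)$ is a linear program whose value is at most OPT. It is the standard linearization of a quadratic function [Hammer et al. 1984], and it tightens the program GVCLP of Hassin and Levin. We regard $\mathrm{LP}(y)$ as a sum of one term per vertex and one term per edge. An edge with $y_u=y_v=\frac12$ contributes $d_1$ if it is convex, and $(d_0+d_2)/2$ if it is concave.

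For $0<\tau<\frac12$, define
$$B_\tau=\{v:y_v>\tfrac12+\tau\},\qquad C_\tau=\{v:y_v\ge\tfrac12-\tau\}.$$
Let $y^\tau$ equal 1 on $B_\tau$, $\frac12$ on $C_\tau\setminus B_\tau$, and 0 elsewhere. The next lemma is a standard form of half-integrality.

LEMMA 1. *If $\tau$ is uniform in $(0,\frac12)$, then $\mathbf E\,y^\tau=y$, $\mathbf E\,\hat g(y^\tau)=\hat g(y)$ and $\mathbf E\,\nu(y^\tau)=\nu(y)$. Hence a half-integral minimizer of LP can be found in polynomial time.*

PROOF. The first identity is immediate. The map $y_v-\frac12\mapsto y_v^\tau-\frac12$ is nondecreasing, so it commutes with maxima. It is also odd, so $y_u+y_v\ge1$ implies $y^\tau_u+y^\tau_v\ge1$, and likewise for $\le$. This gives the other two identities. There are at most $|V|+1$ distinct vectors $y^\tau$. $\square$

For a half-integral $y$, write $B=\{v:y_v=1\}$ and $H=\{v:y_v=\frac12\}$. Then
$$\hat g(y)=\tfrac12\big(g(B)+g(B\cup H)\big).\tag{2}$$

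LEMMA 2. *Let $y$ be half-integral and let $I$ be a random set with $B\subseteq I\subseteq B\cup H$. Suppose that each vertex of $H$ lies in $I$ with probability at most $\frac12$, and that $I\cap H$ never contains a convex edge. Then every edge, except possibly the concave edges inside $H$, has expected cost at most its term in $\mathrm{LP}(y)$.*

PROOF. An edge with no end in $H$ costs exactly its term. If one end is in $H$, the term is the expected cost when that end is idle with probability $\frac12$, and a smaller probability cannot increase the cost. A convex edge inside $H$ always has an upgraded end, so it costs at most $d_1$. $\square$

2.2. FROM GAPS TO HARDNESS. Call an $n$-vertex graph *reduced* if $\sum_i y_i\le n/2$ for every $y\in[0,1]^n$ that satisfies $y_i+y_j\le1$ on the edges.

THEOREM 3 [NEMHAUSER AND TROTTER 1975]. *Given a graph, one can find in polynomial time a reduced induced subgraph and a vertex set such that adding this set to any $r$-approximate vertex cover of the subgraph gives an $r$-approximate vertex cover of the whole graph.*

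Let $J$ be a fixed GVC instance, possibly with parallel edges, in which every convex edge is a covering edge. Fix a half-integral vector $y$ for $J$, and let $F$ be the set of covering edges inside $H$. For a graph $K$, construct the instance $J[K]$ as follows.

—For each vertex $i$ of $K$, take a copy of $J-F$, with vertices $(v,i)$.

—For each $uv\in F$ and each edge $ij$ of $K$, both oriented arbitrarily, join $(u,i)$ to $(v,j)$ by an edge with the triple of $uv$.

The map $(v,i)\mapsto v$ sends vertices and edges to vertices and edges of the same costs. In particular, $J[K]$ is bipartite if $J$ is. In our applications $y\equiv\frac12$, and two vertices of $J$ are joined by at most one concave and one covering edge. Then $J[K]$ is a simple graph.

LEMMA 4. *Suppose that $\Lambda=\mathrm{LP}(y)>0$. On the instances $J[K]$, every ratio $r$ with $1\le r<\mathrm{OPT}(J)/\Lambda$ is VC-hard.*

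PROOF. Let $f_0$ and $f_1$ be the costs of $B$ and $B\cup H$ in $J-F$. The edges of $F$ contribute nothing to $\mathrm{LP}(y)$. Every other term is the average of its values at $B$ and at $B\cup H$. Thus $f_0+f_1=2\Lambda$. Since $\mathrm{OPT}(J)>\Lambda$, it follows that $W=\sum_{e\in F}w_e$ is positive.

By Theorem 3, it suffices to approximate vertex cover in a reduced graph $K$. Let $K$ have $n$ vertices and a largest independent set of size $(\frac12-\xi)n$, so that $\xi\ge0$. Use $B\cup H$ in the copies indexed by this set, and $B$ in the others. No edge between copies has two idle ends. Therefore
$$\mathrm{OPT}(J[K])\le(\tfrac12-\xi)nf_1+(\tfrac12+\xi)nf_0\le(1+2\xi)n\Lambda .$$

Now let $I$ be an $r$-approximate solution of $J[K]$, and put $I_i=\{v:(v,i)\in I\}$. For $e\in F$, let $Y_e=\{i:e\subseteq I_i\}$, and let $q_e$ be the number of edges of $K$ inside $Y_e$. Deleting an end of each such edge leaves an independent set of size at least $|Y_e|-q_e$. Let $sn$ be the size of the largest set found in this way.

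Each $I_i$ is a solution of $J$, and the edges between copies cost at least $\sum_{e\in F}w_eq_e$. Hence
$$n\,\mathrm{OPT}(J)\le f(I)+\sum_{e\in F}w_e(|Y_e|-q_e)\le r(1+2\xi)n\Lambda+Wsn .$$
Choose a constant $\xi_0>0$ such that $\epsilon=(\mathrm{OPT}(J)-r(1+2\xi_0)\Lambda)/W$ is positive. The complement of our independent set is a vertex cover of ratio $(1-s)/(\frac12+\xi)$. If $\xi\le\xi_0$, then $s\ge\epsilon$ and this ratio is at most $2-2\epsilon$. Otherwise it is at most $2/(1+2\xi_0)$. $\square$

2.3. BIPARTITE GRAPHS. A *menu* $\mathcal M$ consists of a set of permitted vertex costs, at least one of them positive, and a set of permitted triples. Either set may be infinite. Define
$$R(\mathcal M)=\sup\frac{\beta+\min\{\beta+D_2,\ D_1\}}{\beta+(D_0+D_2)/2}.\tag{3}$$
Here $\beta$ ranges over the positive permitted vertex costs, and $(D_0,D_1,D_2)$ over finite sums of permitted concave triples, with repetition allowed. The empty sum shows that $R(\mathcal M)\ge1$.

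LEMMA 5. *There is a polynomial algorithm with ratio $R(\mathcal M)$ on bipartite instances with costs from $\mathcal M$.*

PROOF. Let $V_1,V_2$ be the two sides, and let $y$ be a half-integral minimizer of LP. For $v\in H$, let $(D_0^v,D_1^v,D_2^v)$ be the sum of the triples of the concave edges from $v$ to $H$. Put
$$H'=\{v\in H:D_1^v<c(v)+D_2^v\}.$$
Return the cheaper of $B\cup(H'\cap V_1)$ and $B\cup(H'\cap V_2)$.

We compare the sum of the two costs with $2\,\mathrm{LP}(y)$. Lemma 2 applies to a uniform choice between the two solutions. It therefore remains to consider the vertices of $H$ and the concave edges inside $H$. Such an edge never has two idle ends, so it costs $d_2$, plus $d_1-d_2$ if an end is idle. Over both solutions, these vertices and edges cost
$$\sum_{v\in H}\big(c(v)+\min\{c(v)+D_2^v,\ D_1^v\}\big).$$
They contribute $\sum_{v\in H}\big(c(v)+(D_0^v+D_2^v)/2\big)$ to $2\,\mathrm{LP}(y)$. Each summand of the first sum is at most $R(\mathcal M)$ times the corresponding summand of the second. This follows from (3) when $c(v)>0$, and from $D_2^v\le D_0^v$ when $c(v)=0$. $\square$

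LEMMA 6. *If $\mathcal M$ permits a covering edge, then every ratio in $[1,R(\mathcal M))$ is VC-hard on simple bipartite graphs with costs from $\mathcal M$.*

PROOF. Let $(w,0,0)$ be a permitted covering triple. Fix a permitted $\beta>0$, and $k$ permitted concave triples with sum $(D_0,D_1,D_2)$. For $m\ge k$, let $J$ have vertices $u_i,v_i$ $(i\in\mathbb Z_m)$, each of cost $\beta$. For $1\le j\le k$, join $u_i$ to $v_{i+j}$ by an edge with the $j$th triple. In addition, join every $u_i$ to every $v_{i'}$ by a covering edge. For $y\equiv\frac12$,
$$\mathrm{LP}(y)=m\big(\beta+(D_0+D_2)/2\big).$$

A solution that upgrades one whole side pays $m\beta$ for that side. It also pays at least $\min\{\beta+D_2,D_1\}$ for each vertex of the other side together with its edges.

Consider any solution, and let $h$ be the smaller of the numbers of idle vertices on the two sides. Upgrading those $h$ vertices raises the cost by at most $\beta h-wh^2\le\beta^2/(4w)$. Consequently,
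$$\mathrm{OPT}(J)\ge m\big(\beta+\min\{\beta+D_2,D_1\}\big)-\beta^2/(4w).$$
Thus $\mathrm{OPT}(J)/\mathrm{LP}(y)$ can be made larger than any given number below $R(\mathcal M)$. Apply Lemma 4. $\square$

The two lemmas give the classification.

THEOREM 7. *For every menu $\mathcal M$ that permits a covering edge, the threshold of GVC on bipartite graphs with costs from $\mathcal M$ is $R(\mathcal M)$.*

COROLLARY 8. *The following thresholds hold on bipartite graphs, for rational $\alpha\in[0,1]$ and $\beta>0$.*

(1) *For $\alpha$-bounded instances with $\alpha\ge\frac12$, the threshold is $4\alpha/(1+2\alpha)$. In particular, for unrestricted costs it is $\frac43$.*

(2) *For vertex cost $\beta$ and triples $(1,0,0)$ and $(1,\alpha,0)$, the threshold is the number $R(\alpha,\beta)$ in Equation (1).*

PROOF. Put $\rho=4\alpha/(1+2\alpha)$, so that $(2-\rho)\alpha=\rho/2$. A minimum is at most a convex combination. Hence the numerator in (3) is at most
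$$\beta+D_2+(\rho-1)\beta+(2-\rho)(D_1-D_2)\le\rho\beta+D_2+\tfrac\rho2(D_0-D_2).$$
This is at most $\rho$ times the denominator. Equality holds for $\beta=\alpha$ and the single triple $(1,\alpha,0)$.

In the second part, if $\alpha\ge\frac12$, the sums of concave triples are $(k,k\alpha,0)$. If $\alpha<\frac12$, there are no concave triples, and both formulas give 1. $\square$

So the bound $\frac43$ already holds when all costs are 0 or 1. The function $R(\alpha,\beta)$ equals 1 exactly when $\alpha\le\frac12$ or $\beta\le\frac12$. For fixed $\alpha>\frac12$, it oscillates in $\beta$, and it attains $4\alpha/(1+2\alpha)$ exactly at the positive multiples of $\alpha$. For example, $R(1,1)=R(1,2)=\frac43$, whereas $R(1,\frac32)=\frac54$.

2.4. OTHER PATTERNS. A *pattern* $\Sigma$ is a fixed loopless graph with at least one edge, whose edges are marked convex or concave. Two vertices may be joined by one edge of each kind. A *$\Sigma$-instance* is a GVC instance given together with a map $\phi:V\to V(\Sigma)$ that takes every edge to an edge of the same kind.

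Let $\Sigma^\circ$ be obtained by subdividing each concave edge of $\Sigma$ once, and let $\chi\ge2$ be its fractional chromatic number. Bipartite graphs correspond to two vertices joined by both kinds of edges, in which case $\Sigma^\circ$ is a triangle. The next proof combines Lemma 4 with the duality argument of Singh [2019].

THEOREM 9. *The threshold of $\Sigma$-instances is $2-2/\chi$.*

PROOF. There is a random independent set $Q$ of $\Sigma^\circ$ that contains each vertex with probability exactly $p=1/\chi\le\frac12$. Given a half-integral minimizer of LP, take $I=B\cup(H\cap\phi^{-1}(Q))$. Lemma 2 applies.

A vertex of $H$ is upgraded with probability $1-p$. A concave edge inside $H$ misses $I$ whenever the corresponding subdividing vertex is in $Q$. So it meets $I$ with probability at most $1-p$, and each of its ends is idle with probability $p$. Each of these probabilities replaces a coefficient $\frac12$ in $\mathrm{LP}(y)$. Thus $\mathbf E f(I)\le2(1-p)\mathrm{LP}(y)$. The algorithm tries the constantly many sets $Q$.

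For the lower bound, duality gives rational weights $\omega\ge0$ on $V(\Sigma^\circ)$, of total $\chi$, such that every independent set weighs at most 1. Define $J$ on $\Sigma$ with $c(v)=\omega(v)$. A convex edge receives the triple $(\chi,0,0)$. A concave edge with subdividing vertex $x$ receives $(\omega(x),\omega(x),0)$. For $y\equiv\frac12$, we have $\mathrm{LP}(y)=\chi/2$.

A solution in which both ends of some convex edge are idle costs at least $\chi$. Any other solution $I$, together with the subdividing vertices of the concave edges that miss $I$, forms an independent set $Q$ of $\Sigma^\circ$. Its cost is $\chi-\omega(Q)\ge\chi-1$. Lemma 4 completes the proof. $\square$

## 3. *Graphs of Bounded Degree*

We treat two settings together. In the first, instances are bipartite and $\alpha$-bounded for a fixed rational $\alpha\in(\frac12,1]$, and $\rho=4\alpha/(1+2\alpha)$. In the second, instances are arbitrary and $\rho=2$. In both, the maximum degree is at most $\Delta$, and $\lambda=\rho-1\in(0,1]$. The ratio of a randomized algorithm refers to its expected cost.

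3.1. A SEMIDEFINITE ALGORITHM. We first need a rounding that gives positive weight to the solution that upgrades all of $H$.

LEMMA 10. *Given a half-integral $y$, one can find in polynomial time a solution $I$ with*
$$(1-\lambda)f(I)+\lambda f(B)\le\rho\,\hat g(y)+\nu(y).$$

PROOF. Put $p=(1-\lambda)/2$. Choose $B$ with probability $\lambda$, and each of $B\cup(H\cap V_1)$ and $B\cup(H\cap V_2)$ with probability $p$. When $\rho=2$, we have $p=0$ and no bipartition is needed.

A vertex of $H$ is upgraded with probability $1-p=\rho/2$. Either $p=0$ or $2p\alpha=\rho/2$. So a concave edge inside $H$ has expected cost
$$d_2+2p(d_1-d_2)\le d_2+\tfrac\rho2(d_0-d_2)\le\rho\,\tfrac{d_0+d_2}2 .$$
Lemma 2 handles the other edges. Let $I$ be the cheaper of the last two sets, or $I=B$ if $\rho=2$. $\square$

The semidefinite relaxation has a unit vector $x_0$ and a vector $x_v$ for each vertex. Writing $y_v=\langle x_v,x_0\rangle$ and $z_{uv}=\langle x_u,x_v\rangle$, its constraints are
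$$\|x_v\|^2=y_v\quad(v\in V),\qquad\max\{0,y_u+y_v-1\}\le z_{uv}\le\min\{y_u,y_v\}\quad(uv\in E).\tag{4}$$
Put $\zeta_{uv}=z_{uv}$ on convex edges, and $\zeta_{uv}=\min\{y_u,y_v\}-z_{uv}$ on concave edges. We minimize
$$\hat g(y)+Z,\qquad\text{where } Z=\sum_{e\in E}w_e\zeta_e .$$
This objective is linear in $y$ and $z$, since a maximum and a minimum of two numbers add up to their sum. Setting $x_v=x_0$ on $I$ and $x_v=0$ elsewhere gives the value $f(I)$, so the minimum is at most OPT. Note that $\nu(y)\le Z$. As usual, we ignore the exponentially small numerical errors in solving the program and sampling Gaussians.

Fix $\gamma\in(0,\frac1{10})$, and define
$$L=\ln\Delta,\qquad\eta=(\tfrac12-2\gamma)\ell,\qquad\sigma_0=L^{-\gamma/2},\qquad t=\sqrt{2(1-\gamma)\ln L}.$$
Let $\mu$ be the probability that a standard normal variable is at least $t$. Then $\mu=\Theta(e^{-t^2/2}/t)=\Theta(L^{\gamma-1}/t)$. Asymptotic notation refers to $\Delta\to\infty$ with $\gamma$ and $\rho$ fixed, and we assume that $\Delta$ is large. We have
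$$\mu=o(1),\quad\ell=o(\sigma_0),\quad\ell/\sigma_0=o(\mu),\quad\Delta^{-\gamma}=o(\mu),\quad t\sqrt{\sigma_0}=o(1).\tag{5}$$

The following selection rule is that of Karger et al. [1998] and Halperin [2002]. We also need to control its effect on the edge costs.

LEMMA 11. *Suppose that the vectors satisfy (4), and that $\frac12-\eta\le y_v\le\frac12+\sigma_0$ for all $v$ in a set $M$. One can sample $T\subseteq M$ in polynomial time so that:*

(a) *$\mu-\Delta^{-\gamma}\le\Pr[v\in T]\le\mu$ for every $v\in M$.*

(b) *A convex edge $e\subseteq M$ lies inside $T$ with probability at most $\mu\big(9+\frac{\mu}{\gamma\ell}\big)\zeta_e$, and never does if $\zeta_e\le\gamma\ell$.*

(c) *A concave edge $e\subseteq M$ meets $T$ with probability at most $\mu+O\big(\mu t\sqrt{\sigma_0+\zeta_e}\big)$.*

PROOF. On $M$ we have $\frac13\le y_v\le\frac23$. The vector $x_v-y_vx_0$ has length $\sqrt{y_v(1-y_v)}\in[\frac13,\frac12]$. Let $\bar x_v$ be its normalization, and let $X_v$ be the inner product of $\bar x_v$ with a common standard Gaussian vector. Put $T_0=\{v\in M:X_v\ge t\}$.

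Call a convex edge inside $M$ *tight* if $\zeta_e\le\gamma\ell$. Obtain $T$ from $T_0$ by deleting both ends of every tight edge inside $T_0$.

For a tight edge $uv$, we have $z_{uv}-y_uy_v\le\gamma\ell+\eta-\frac14<0$. The correlation of $X_u$ and $X_v$ is therefore at most $-1+(2-4\gamma)\ell$. Hence
$$\Pr[u,v\in T_0]\le\Pr[X_u+X_v\ge2t]\le\exp\Big(-\frac{t^2}{(2-4\gamma)\ell}\Big)=\Delta^{-\frac{1-\gamma}{1-2\gamma}}\le\Delta^{-1-\gamma}.$$
A union bound over the edges at $v$ proves (a).

Let $\Gamma(r)$ be the probability that two standard normal variables of correlation $r$ are both at least $t$. The identity of Plackett [1954] states that
$$\Gamma'(r)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}.\tag{6}$$
Consider a convex edge $uv$ that is not tight. If $z_{uv}\le y_uy_v$, it lies inside $T_0$ with probability at most $\Gamma(0)=\mu^2\le\mu^2\zeta_{uv}/(\gamma\ell)$. Otherwise $\zeta_{uv}\ge\frac19$, and the probability is at most $\mu\le9\mu\zeta_{uv}$. This proves (b).

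For a concave edge, $\|x_u-x_v\|^2=|y_u-y_v|+2\zeta_{uv}\le2(\sigma_0+\zeta_{uv})$. Projecting orthogonally to $x_0$ does not increase this distance. So the angle $\theta$ between $\bar x_u$ and $\bar x_v$ is $O(\sqrt{\sigma_0+\zeta_{uv}})$. By (6), the edge meets $T_0$ with probability
$$\mu+\Gamma(1)-\Gamma(\cos\theta)\le\mu+\frac{\theta}{2\pi}e^{-t^2/2}=\mu+O(\mu t\theta).\qquad\square$$

The algorithm has four steps.

1. Solve the semidefinite relaxation.
2. For every $\tau\in(0,\frac12)$, list $B_\tau$ and the solution that Lemma 10 gives for $y^\tau$.
3. For every $\tau\in(0,\eta]$ and $\sigma\in[\sigma_0/2,\sigma_0]$, apply Lemma 11 to $M=C_\tau\setminus B_\sigma$ and list $B_\sigma\cup T$.
4. Return the cheapest listed solution.

Steps 2 and 3 involve $O(|V|^2)$ distinct cases.

LEMMA 12. *For large $\Delta$, the algorithm has ratio at most $\rho-(\rho\lambda-10\gamma)\ell$.*

PROOF. If the relaxation has value 0, then Step 2 finds a solution of cost 0. Otherwise, scale the costs so that $\hat g(y)+Z=1\le\mathrm{OPT}$. Let $A$ be the least cost listed in Step 2. Since $\rho\lambda\le2$, we may assume that $A\ge\rho-2\ell$.

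For every $\tau$, Lemma 10 gives
$$A+\lambda\big(f(B_\tau)-A\big)\le\rho\,\hat g(y^\tau)+\nu(y^\tau).\tag{7}$$
By Lemma 1, the mean of the right side is at most $\rho(1-Z)+Z=\rho-\lambda Z$. As $f(B_\tau)\ge A$, we obtain
$$A\le\rho,\qquad Z+\mathbf E\big[f(B_\tau)-A\big]\le2\ell/\lambda .$$
Moreover, $\mathbf E\,\nu(y^\tau)\le Z$. The interval $[\sigma_0/2,\sigma_0]$ has probability $\sigma_0$, so it contains a number $\sigma$ with
$$\big(f(B_\sigma)-A\big)+\nu(y^\sigma)=O(\ell/\sigma_0)=o(\mu).\tag{8}$$
Both summands are nonnegative. We distinguish two cases.

*Case* 1: *$g(C_\tau)\ge A-\gamma$ for all $\tau\le\eta$.* For these $\tau$, Equation (2) and the inequality $f(B_\tau)\le g(B_\tau)+\nu(y^\tau)$ give
$$\mathrm{LP}(y^\tau)\ge\tfrac12\big(f(B_\tau)+g(C_\tau)\big)\ge A-\gamma/2 .$$
For every other $\tau$, (7) gives $\mathrm{LP}(y^\tau)\ge A/\rho$. Averaging,
$$1\ge\mathrm{LP}(y)\ge2\eta(A-\gamma/2)+(1-2\eta)A/\rho .$$
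Since $2\eta=(1-4\gamma)\ell$, we conclude that
$$A\le\frac{\rho(1+\gamma\eta)}{1+2\eta\lambda}\le\rho-\rho\lambda\ell+9\gamma\ell+O(\ell^2),$$
as required.

*Case* 2: *$g(C_\tau)<A-\gamma$ for some $\tau\le\eta$.* Consider the solution $B_\sigma\cup T$ of Step 3 for this $\tau$ and the $\sigma$ of (8). Let $P'$ consist of the concave edges that meet $M$ and miss $B_\sigma$. For every $S\subseteq M$,
$$g(B_\sigma\cup S)-g(B_\sigma)=-c(S)+a(S)+\sum_{e\in P',\ e\cap S\ne\emptyset}w_e .$$
We compare $S=T$ with $S=M$.

Since $\hat g(y)\le1$ and $\frac13\le y_v\le\frac23$ on $M$, both $c(M)$ and the total weight of the concave edges inside $M$ are at most 3. By the Cauchy–Schwarz inequality,
$$\sum_{e\in P,\ e\subseteq M}w_e\sqrt{\sigma_0+\zeta_e}\le\sqrt{3(3\sigma_0+Z)}=O(\sqrt{\sigma_0}).$$
Parts (a) and (c) of Lemma 11, followed by (5) and (8), now give
$$\begin{aligned}\mathbf E\,g(B_\sigma\cup T)&\le(1-\mu)g(B_\sigma)+\mu\,g(C_\tau)+3\Delta^{-\gamma}+O(\mu t\sqrt{\sigma_0})\\&\le A-\gamma\mu+o(\mu).\end{aligned}$$

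It remains to pay for the convex edges inside $B_\sigma\cup T$. If such an edge has an end in $B_\sigma$, its other end lies in $C_\tau\subseteq C_\sigma$. These edges weigh at most $2\nu(y^\sigma)=o(\mu)$ in total. By Lemma 11(b) and $Z=O(\ell)$, the convex edges inside $T$ have expected weight at most
$$\mu\Big(9+\frac{\mu}{\gamma\ell}\Big)Z=O(\mu\ell+\mu^2)=o(\mu).$$
Thus $\mathbf E f(B_\sigma\cup T)\le\rho-\gamma\mu+o(\mu)$. This is less than $\rho-2\ell$, because $\ell=o(\mu)$. $\square$

3.2. A MATCHING LOWER BOUND. We start from the following result.

THEOREM 13 [AUSTRIN ET AL. 2011]. *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\kappa>0$ and all sufficiently large $\Delta$, no randomized polynomial algorithm has ratio $2-(2+\kappa)\ell(\Delta)$ for vertex cover in graphs of maximum degree $\Delta$.*

The argument of Lemma 4 alone loses a constant factor in the coefficient of $\ell$. We avoid the loss by treating graphs with a very large independent set separately.

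LEMMA 14. *Under the same assumptions, for every $\kappa>0$ and all sufficiently large $\Delta$, no randomized polynomial algorithm has ratio $\rho-(\rho\lambda+\kappa)\ell$ in either setting.*

PROOF. For $\rho=2$, this follows from Theorem 13. Suppose that such an algorithm exists in the bipartite setting. We may assume $\kappa<1$, and we put $\gamma=\kappa/12$.

Let $K$ be a reduced graph with $n$ vertices and maximum degree at most $\Delta-1$, whose largest independent set has size $(\frac12-\xi)n$. We compute two independent sets and keep the larger, whose size we denote by $sn$. We claim that
$$\mathbf E s+2\xi\ge(1+\kappa/4)\ell.\tag{9}$$

*The first set.* For each vertex $i$ of $K$, create vertices $u_i,v_i$ of cost $\alpha$, joined by an edge $(1,\alpha,0)$. For each edge $ij$ of $K$, add one edge $u_iv_j$ with triple $(1,0,0)$. This instance is bipartite and $\alpha$-bounded, and its degrees are at most $\Delta$.

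A pair $u_i,v_i$ with its edge costs 1 if both vertices are idle, and $2\alpha$ otherwise. So an independent set of size $s'n$ gives a solution of cost
$$\big(2\alpha-(2\alpha-1)s'\big)n=(\alpha+\tfrac12)\,n\,(\rho-2\lambda s').$$
Conversely, suppose that the fully idle pairs of a solution form a set $Y$ spanning $q$ edges of $K$. The solution costs at least $2\alpha n-(2\alpha-1)(|Y|-q)$, and it yields an independent set of size at least $|Y|-q$. Running the assumed algorithm therefore ensures
$$\rho-2\lambda\,\mathbf Es\le\big(\rho-(\rho\lambda+\kappa)\ell\big)(1+2\lambda\xi).$$
It follows that
$$\mathbf Es+2\xi\ge\ell+\kappa\ell/2+(2-\rho)(\xi-\ell/2).$$
This proves (9) when $\xi\ge(\frac12-3\gamma)\ell$.

*The second set.* Regard the edges of $K$ as covering edges. Maximize $\sum_i y_i$ subject to (4) and to $z_{ij}=0$ on every edge. The value is at least $(\frac12-\xi)n$.

Every $y^\tau$ satisfies $y^\tau_i+y^\tau_j\le1$ on the edges. Its sum is thus at most $n/2$, because $K$ is reduced. For $\tau\le\eta$, its sum is also at most $|C_\eta|$. By Lemma 1,
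$$(\tfrac12-\xi)n\le2\eta|C_\eta|+(1-2\eta)n/2 .$$
If $\xi<(\frac12-3\gamma)\ell$, this gives $|C_\eta|\ge(\eta-\xi)n/(2\eta)\ge\gamma n$.

Apply Lemma 11 to $M=C_\eta\setminus B_\eta$. The set $T$ contains no edge, and no edge joins $B_\eta$ to $C_\eta$. Hence $B_\eta\cup T$ is independent. Its expected size is at least $(\mu-\Delta^{-\gamma})\gamma n\ge2\ell n$, which proves (9) in the remaining case.

Finally, put $\delta=\mathbf Es+2\xi$. The complement of our independent set is a vertex cover of expected ratio
$$\frac{1-\mathbf Es}{\frac12+\xi}=2-\frac{2\delta}{1+2\xi}\le2-\frac{2\delta}{1+\delta}\le2-\big(2+\kappa/2-o(1)\big)\ell .$$
By Theorem 3, the same ratio holds on all graphs of maximum degree $\Delta-1$. Since $\ell(\Delta-1)=(1+o(1))\ell(\Delta)$, this contradicts Theorem 13. $\square$

Taking $\gamma$ small in Lemma 12, we arrive at the following.

THEOREM 15. *Consider $\alpha$-bounded bipartite instances, with rational $\alpha\in(\frac12,1]$ and $\rho=4\alpha/(1+2\alpha)$, or arbitrary instances, with $\rho=2$. For every $\kappa>0$ and all sufficiently large $\Delta$, GVC with maximum degree $\Delta$ has a randomized polynomial algorithm of ratio*
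$$\rho-\big(\rho(\rho-1)-\kappa\big)\frac{\ln\ln\Delta}{\ln\Delta}.$$
*Assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the term $-\kappa$ cannot be replaced by $+\kappa$. For bipartite graphs with unrestricted costs, $\rho=\frac43$ and $\rho(\rho-1)=\frac49$.*

## 4. *Concluding Remarks*

All the lower bounds above use covering edges. We have not determined the threshold on bipartite graphs for menus without them, for instance when the permitted triples are the multiples of $(1,\frac14,0)$ and $(1,1,0)$. Lemma 5 still gives an upper bound for such menus, but we do not claim that it is tight.

Hassin and Levin [2006] also asked whether the MAXIMIZATION VERSION OF GVC has a 2-approximation. There, an edge with $i$ upgraded ends earns $p_i(e)$, where $0\le p_0\le p_1\le p_2$, and the objective is the earnings minus the upgrading costs. The connection with quadratic programming [Pandey and Punnen 2018] leads to a short negative answer.

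*Remark* 16. It is NP-hard to decide whether the maximization version has a positive optimum, even on bipartite graphs. Hence it has no finite approximation ratio unless P = NP.

PROOF. Given an $n$-vertex graph $K$ with arbitrarily oriented edges, and an integer $k\ge1$, consider the following function of 0–1 variables:
$$z\Big(\sum_iu_i-k+1\Big)-\sum_{ij\in E(K)}u_iv_j-n\sum_i(u_i+v_i-2u_iv_i).$$
It is positive exactly when $z=1$ and $u=v$ is the indicator of a set $Y$ that spans at most $|Y|-k$ edges. Such a set exists if and only if $K$ has an independent set of size $k$.

The function has no constant term, and its linear coefficients are nonpositive, so they can be represented by vertex costs. A product with coefficient $w>0$ is an edge with profits $(0,0,w)$. A product with coefficient $-w$ is an edge with profits $(0,w,w)$, with $w$ added to the cost of each end. Every edge joins some $u_i$ to $z$ or to some $v_j$, so the graph is bipartite. $\square$
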